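# Trimmed Estimation with Fixed Effects: The Optimal Breakdown Point in Short Panels

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing high breakdown-point estimators of the static linear panel model with fixed effects are known to tolerate one quarter of contaminated observations. For $T$ periods and the coefficient of a continuously distributed regressor, we show that the best asymptotic breakdown point of an equivariant estimator is $(T-1)/(2T)$. It is attained by minimizing the sum of the smallest within-unit spacings of the residuals. For fixed $T$ and under the usual rank condition, this estimator is consistent whenever the errors of each unit are independent draws from a continuous, possibly unit-specific distribution. No symmetry, unimodality, or moments of the errors are needed. Asymptotic normality holds under conditions on the error densities and the moments of the regressors. We also prove that least trimmed squares and maximum trimmed likelihood with unit dummies have no incidental parameter problem under strictly log-concave errors, and we give a positive and a negative result for serially dependent errors.

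## 1 Introduction

Microeconomic panels usually follow many units over a few periods, and they often contain gross errors. Protection against such errors is commonly measured by the breakdown point, the smallest share of observations whose replacement can make an estimate arbitrary. In cross-sectional regression, the maximal value 1/2 is reached by trimming, as in the least trimmed squares (LTS) of Rousseeuw (1984). Čížek (2008) placed LTS, least trimmed absolute deviations (LTA), and maximum trimmed likelihood (MTLE) in a common framework. He noted that panel data call for a more general form of trimming and left their robust properties as an open question.

Fixed effects create a dilemma. If they are removed by a transformation, one bad observation spoils several transformed ones. If they are estimated, their number grows with the sample, and a nonconvex objective function gives no obvious protection against the inconsistency described by Neyman and Scott (1948).

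Let us first recall what is known. Bramati and Croux (2007) center each unit by medians. Aquaro and Čížek (2013) apply LTS and related methods to first or pairwise differences, in the spirit of Stromberg et al. (2000), and derive asymptotic distributions for fixed $T$. The breakdown point established in these papers is 1/4. To our knowledge, no higher value has been proved for an estimator that is consistent in short panels. For linear models with general designs, including dummies, sharp breakdown bounds are due to Müller (1995) and Mili and Coakley (1996), but they do not address consistency with incidental parameters. The trimmed estimators of Honoré (1992), recently revisited by Chetverikov et al. (2026), trim in order to undo censoring and are not designed to resist outliers.

The present paper resolves both sides of the dilemma. First, we remove the fixed effects by sorting the residuals of each unit, and we trim the resulting spacings. One outlier then costs at most one term of the objective function, which yields the optimal breakdown point: 1/3 for $T=3$, 2/5 for $T=5$, and close to 1/2 for long panels. The same objective function identifies the parameters for every continuous error distribution.

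Second, we show that LTS, LTA, and MTLE with a dummy for each unit are consistent for fixed $T$ under strictly log-concave errors. This follows from a characterization of log-concave densities: they are exactly the densities for which arbitrary shifts of the members of a random sample make all its gaps jointly stochastically larger.

The estimator and the assumptions are introduced in Section 2, and its properties are given in Section 3. Section 4 treats estimators with dummies, efficiency, and serial dependence. All proofs are in the Appendix.

## 2 Trimmed spacings estimator

### 2.1 Model and estimator

Consider
$$y_{it}=\alpha_i+x_{it}^\top\beta^0+\varepsilon_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T,\tag{1}$$
where $T\ge2$, $\beta^0\in\mathbb R^p$, and the $\alpha_i$ are unrestricted. Put $n=NT$. The data of unit $i$ form a vector $y_i$ and a $T\times p$ matrix $X_i$. We write $\tilde X_i$ for $X_i$ with centered columns and $r_i(\beta)=y_i-X_i\beta$. Time dummies may be among the regressors.

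Fix an integer $1\le j<T$. For $u\in\mathbb R^T$ with order statistics $u_{[1]}\le\dots\le u_{[T]}$, define the spacings
$$D_l(u)=u_{[l+j]}-u_{[l]},\qquad l=1,\dots,T-j.$$
The sample provides $M=N(T-j)$ spacings $D_l(r_i(\beta))$, none of which depends on the fixed effects. Let $Q_h(\beta)$ be the sum of the $h$ smallest of them. The **trimmed spacings estimator** (TSE) is
$$\hat\beta\in\arg\min_{\beta\in\mathbb R^p}Q_h(\beta).\tag{2}$$
The minimum exists because $Q_h$ is nonnegative and piecewise linear with finitely many pieces. Our results hold for every minimizer. The main case is $j=1$; larger $j$ is useful for regressors with ties.

An estimator is *equivariant* if adding $x_{it}^\top v+u_i$ to every $y_{it}$ adds $v$ to the estimate, for all $v\in\mathbb R^p$ and $u\in\mathbb R^N$. The set of minimizers in (2) has this property.

We measure robustness for one coefficient, say $\beta_1$. The *breakdown number* $m^*$ is the smallest number of observations $(x_{it},y_{it})$ whose replacement can make the estimate of $\beta_1$ arbitrarily large in absolute value. The *asymptotic breakdown point* is the supremum of those $\kappa$ for which there is a constant $R$ with the following property: with probability tending to one, every replacement of at most $\kappa n$ observations leaves the estimate within $R$ of $\beta_1^0$. The replacements may depend on the whole sample, and $R$ may not depend on $N$.

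**Table 1.** Estimators for model (1) with fixed $T$ and a continuous regressor.

| Method | Breakdown point | Errors allowed for consistency |
|---|---|---|
| Median centering (Bramati and Croux, 2007) | 1/4 | — |
| LTS on differences (Aquaro and Čížek, 2013) | 1/4 | shape restriction needed, see Theorem 4.2(c) |
| TSE (Section 3) | $(T-1)/(2T)$ | i.i.d. within units, any continuous law |
| LTS, LTA, MTLE with dummies (Section 4.2) | $(T-1)/(2T)$ | i.i.d. within units, strictly log-concave |
| Cross-checked estimator (Section 4.3) | $(T-1)/(2T)$ | serially dependent, differences with symmetric bounded densities |

### 2.2 Assumptions

All limits are taken as $N\to\infty$ with $T$, $j$, and $p$ fixed.

**Assumptions D**

- **D1** The pairs $(X_i,\varepsilon_i)$ are independent and identically distributed.
- **D2** There are random continuous distribution functions $F_i$ such that, given $(X_i,F_i)$, the errors $\varepsilon_{i1},\dots,\varepsilon_{iT}$ are independent with distribution $F_i$. The triples $(X_i,F_i,\varepsilon_i)$ are i.i.d.
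- **D3** $F_i$ has a density $f_i$, and $\mathsf E\{(1+\|\tilde X_i\|^2)(1+\int f_i^2)\}<\infty$.

**Assumption I** $\;P(\tilde X_iv\ne0)>0$ for every $v\ne0$.

**Assumption C** Given the other columns of $X_i$, its first column has a density on $\mathbb R^T$.

Assumption D2 lets the scale, skewness, tails, and number of modes differ between units and depend on the regressors. It excludes lagged dependent variables. Assumption D3 is used only for asymptotic normality. Assumption I is the usual rank condition. Assumption C is used only to evaluate breakdown points, and it allows the remaining regressors to be discrete.

We write $G(c)=(T-j)^{-1}\sum_lP\{D_l(\varepsilon_i)\le c\}$. Under D2, $G$ is continuous and $G(0)=0$. For $\lambda\in(0,1)$, let $c_0>0$ be a solution of $G(c_0)=\lambda$.

### 2.3 Alternative definition

For $c\ge0$ put
$$\rho_c(u)=\sum_{l=1}^{T-j}\min\{D_l(u),c\},\qquad n_u(a)=\#\{t:a<u_t\le a+c\}.$$

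**Lemma 2.1** *For $0\le h\le M$,*
$$Q_h(\beta)=\max_{c\ge0}\Big\{\sum_{i=1}^N\rho_c(r_i(\beta))-(M-h)c\Big\},\tag{3}$$
$$\rho_c(u)=(T-j)c-\int\{n_u(a)-j\}_+\,da.\tag{4}$$
*If $Q'_h$ is computed after at most $m\le\min(h,M-h)$ observations have been replaced, then for all $\beta$*
$$Q_{h-m}(\beta)\le Q_h'(\beta)\le Q_{h+m}(\beta).\tag{5}$$

*Proof:* See Appendix A. □

Formula (4) is the source of identification, and (5) is the source of robustness. By (5), the estimate $\hat\beta'$ from the contaminated sample satisfies
$$Q_{h-m}(\hat\beta')\le Q_{h+m}(\beta)\quad\text{for all }\beta,\tag{6}$$
where both objective functions refer to the clean sample.

## 3 Robust and asymptotic properties

At a wrong parameter value, the errors of a unit are shifted by unequal amounts. The first theorem shows that this always increases the expected value of $\rho_c$.

**Theorem 3.1** *Let $\varepsilon=(\varepsilon_1,\dots,\varepsilon_T)$ have i.i.d. components with an arbitrary distribution. For all $c>0$ and $\eta>0$,*
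$$\inf\Big\{\mathsf E\rho_c(\varepsilon+\delta)-\mathsf E\rho_c(\varepsilon):\ \delta\in\mathbb R^T,\ \max_t\delta_t-\min_t\delta_t\ge\eta\Big\}>0.$$

*Proof:* See Appendix A. □

For $j=1$, $c+\rho_c(u)$ is the length of the union of the intervals $[u_t,u_t+c]$. The theorem is therefore akin to the result of Peres and Sousi (2012) that a drift cannot decrease the expected volume of a Wiener sausage.

The breakdown behavior depends on two constants of the design:
$$d=\min_{v_1\ne0,\ u\in\mathbb R^N}\#\{(i,t):x_{it}^\top v\ne u_i\},\qquad d_j=\min_{v_1\ne0}\#\{(i,l):D_l(X_iv)>0\}.$$
We suppose that $d\ge1$, since otherwise $\beta_1$ is not identified in the sample.

**Theorem 3.2**

*(a) Every equivariant estimator has $m^*\le\lceil d/2\rceil\le\lceil N(T-1)/2\rceil$. Its asymptotic breakdown point is thus at most $(T-1)/(2T)$.*

*(b) For every sample, TSE has $m^*\ge\min\{M-h+1,\ h-M+d_j\}$.*

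*(c) Let Assumptions D1 and C hold, $j=1$, $M\ge p$, and $h=\lfloor(M+p+1)/2\rfloor$. Then TSE has almost surely*
$$m^*\ge\Big\lfloor\frac{N(T-1)-p}{2}\Big\rfloor+1,$$
*and its asymptotic breakdown point equals $(T-1)/(2T)$.*

*Proof:* See Appendix B. □

Part (a) is the classical equivariance bound. The breakdown number in (c) is at most $p/2$ observations below it. Part (b) also covers some discrete designs. Suppose $p=1$ and the most frequent value of the regressor occurs exactly $j$ times in each unit, as for a before-and-after dummy. Then $d_j=d=M$, and $h=\lfloor M/2\rfloor+1$ attains the upper bound exactly.

**Theorem 3.3** *Let Assumptions D1, D2, and I hold and $h/M\to\lambda\in(0,1)$. Then $\hat\beta\to\beta^0$ almost surely. This remains true if any $m_N=o(N)$ observations are replaced.*

*Proof:* See Appendix C. □

Neither a compact parameter space nor any moment is required here. To describe the limit distribution, let $\psi$ be the gradient of $\rho_{c_0}$, which exists almost everywhere, and put
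$$b(z)=\binom{T-2}{j-1}z^{j-1}(1-z)^{T-1-j},$$
$$\omega_i=\int b\{F_i(a+c_0)-F_i(a)\}\,\{f_i(a+c_0)-f_i(a)\}^2\,da,$$
$$J=T\,\mathsf E(\omega_i\tilde X_i^\top\tilde X_i),\qquad V=\frac{1}{T-1}\mathsf E\{\|\psi(\varepsilon_i)\|^2\tilde X_i^\top\tilde X_i\}.$$

**Theorem 3.4** *Let Assumptions D and I hold, $h=\lambda M+O(\sqrt N)$ with $\lambda\in(0,1)$, and $G'(c_0)>0$. Then $J$ is positive definite and*
$$\sqrt N(\hat\beta-\beta^0)=J^{-1}\frac1{\sqrt N}\sum_{i=1}^N\tilde X_i^\top\psi(\varepsilon_i)+o_p(1)\ \xrightarrow{d}\ \mathcal N(0,J^{-1}VJ^{-1}).$$

*Proof:* See Appendix C. □

The derivative $G'$ exists under Assumptions D, and it is positive if, for example, the densities $f_i$ are positive. If $F_i$ is independent of $X_i$, the covariance matrix is a scalar multiple of $(\mathsf E\tilde X_i^\top\tilde X_i)^{-1}$, as for the within estimator.

## 4 Other trimmed estimators

### 4.1 Identification condition

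Čížek (2008, Section 4.1) suggests verifying identification by stochastic dominance. The next theorem supplies such a dominance in the presence of fixed effects. Let $\Delta(u)=(u_{[l+1]}-u_{[l]})_{l=1}^{T-1}$ be the vector of gaps of $u$.

**Theorem 4.1** *Let $\varepsilon_1,\varepsilon_2,\dots$ be i.i.d. with a density $f$. The following statements are equivalent.*

*(i) $f$ has a log-concave version.*

*(ii) For every $T\ge2$, every $\delta\in\mathbb R^T$, and every bounded measurable function $\chi$ that is nondecreasing in each argument,*
$$\mathsf E\chi\{\Delta(\varepsilon+\delta)\}\ge\mathsf E\chi\{\Delta(\varepsilon)\},\qquad\varepsilon=(\varepsilon_1,\dots,\varepsilon_T).$$

*Proof:* See Appendix A. □

For shifts that are themselves i.i.d., the inequality follows from the dispersive characterization of log-concavity (Lewis and Thompson, 1981; Droste and Wefelmeyer, 1985). Panel regressors are rarely i.i.d. over time, so arbitrary fixed shifts are essential. For Schur-convex functions of the sample, fixed shifts are covered by Marshall and Olkin (1974). Trimmed objective functions are not Schur-convex, but they are monotone in the gaps.

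### 4.2 Trimmed estimators with unit dummies

Let $\ell$ be a locally Lipschitz loss with $\ell(0)=0$ that is strictly decreasing on $(-\infty,0]$, strictly increasing on $[0,\infty)$, and tends to infinity at both ends. Let $\hat\beta^{\,\ell}$ minimize, jointly with $\alpha_1,\dots,\alpha_N$, the sum of the $h$ smallest of the $n$ values
$$\ell(y_{it}-\alpha_i-x_{it}^\top\beta).$$
This gives LTS for $\ell(u)=u^2$, LTA for $\ell(u)=|u|$, and MTLE for $\ell=\ln\phi(0)-\ln\phi$ with a fixed unimodal density $\phi$, which need not be the true one.

**Theorem 4.2**

*(a) For every design, the choice $h=n-\lfloor(d-1)/2\rfloor$ gives $\hat\beta^{\,\ell}$ the optimal breakdown number $\lceil d/2\rceil$.*

*(b) Let Assumptions D1, D2, and I hold, let each $F_i$ have a positive density with a strictly concave logarithm, and let $h/n\to\lambda\in(1/T,1)$. Then $\hat\beta^{\,\ell}\to\beta^0$ almost surely.*

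*(c) Without log-concavity, LTS with dummies can be inconsistent, even for $T=2$, $\lambda=3/4$, and i.i.d. errors with a smooth symmetric density.*

*Proof:* See Appendices B and C. □

Part (a) follows the arguments of Müller (1995) and Mili and Coakley (1996); the new statement is (b). It covers normal and logistic errors, and skewed ones such as the Gumbel law. Under Assumptions D1 and C, $N(T-1)-p+1\le d_1\le d\le N(T-1)$, as shown in Appendix B. The choice in (a) then has $\lambda=(T+1)/(2T)$, so (a) and (b) hold together.

### 4.3 Efficiency and serial dependence

Heavy trimming costs efficiency, and Assumption D2 restricts serial dependence. Both drawbacks can be removed by cross-checking, a device used for location and scatter by He and Wang (1996). The difficulty is to find a check that accepts the true parameter and cannot be deceived below the optimal breakdown point. Put
$$\Pi_N(\beta,c)=\frac1N\sum_i\sum_{s<t}I(|r_{is}(\beta)-r_{it}(\beta)|\le c),$$
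$$A_N(\beta)=\sup_{v,c}|\Pi_N(\beta+v,c)-\Pi_N(\beta-v,c)|.$$
Given any estimator $\tilde\beta$, let $\check\beta=\tilde\beta$ if $A_N(\tilde\beta)\le N^{-1/4}$. Otherwise, let $\check\beta$ be the TSE of Theorem 3.2(c).

**Theorem 4.3** *Under Assumptions D1 and C, the asymptotic breakdown point of $\check\beta$ is at least $(T-1)/(2T)$.*

*Suppose in addition that $\mathsf E\|\tilde X_i\|<\infty$ and that, given $X_i$, each difference $\varepsilon_{is}-\varepsilon_{it}$, $s\ne t$, has a density that is symmetric about zero and bounded by a constant. If $\tilde\beta$ is $\sqrt N$-consistent, then $P(\check\beta=\tilde\beta)\to1$ for uncontaminated data.*

*Proof:* See Appendix B. □

The symmetry condition holds for exchangeable errors, for stationary reversible processes, and for centered Gaussian errors with any covariance matrix. The within estimator or an efficient generalized least squares estimator can therefore be given the optimal breakdown point with no change in its limit distribution.

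Some restriction on the joint law of the errors is unavoidable. Time homogeneity of their marginal distributions is not enough.

**Proposition 4.4** *Suppose that an estimator is unchanged when unit-specific constants are added to the responses. Suppose also that it is consistent whenever Assumptions D1 and I hold and $\varepsilon_{i1},\dots,\varepsilon_{iT}$ have the same conditional distribution given $X_i$. Then its asymptotic breakdown point is zero at every such distribution.*

*Proof:* See Appendix B. □

## 5 Conclusion

For a continuous regressor in the static linear model, fixed effects reduce the attainable breakdown point from 1/2 to $(T-1)/(2T)$ and no further. Trimming the spacings reaches this value, and under independence over time it is consistent without any restriction on the shape of the continuous error distribution. Trimming the residuals of a dummy-variable regression is optimal for every design and is consistent under strictly log-concave errors.

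We have not treated computation or finite-sample efficiency. The results also do not cover dynamic panels, unit-specific slopes, or censored and binary responses, where a wrong parameter value or the nuisance parameters act on the errors in a more complicated way.

## Appendix

The letter $C$ denotes finite constants. We use the following uniform laws of large numbers. A spacing $D_l(u)$ is obtained from the differences $u_s-u_t$ by finitely many maxima and minima. Hence the functions $\min\{D_l(\varepsilon-Xv),c\}$, $v\in\mathbb R^p$, form a bounded VC-subgraph class, and the sets $\{|\varepsilon_s-\varepsilon_t-(x_s-x_t)^\top v|\le c\}$, indexed by $(v,c)$, form a VC class (van der Vaart and Wellner, 1996, Section 2.6). These classes, and fixed Lipschitz functions of finitely many of them, have polynomial covering numbers. Their sample means thus converge uniformly, both almost surely and at the rate $O_p(N^{-1/2})$.

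### A Lemmas and inequalities for spacings

**Proof of Lemma 2.1:** Bound $\min(D,c)$ by $D$ for the $h$ smallest spacings and by $c$ for the others. This gives $\sum_i\rho_c(r_i)\le Q_h+(M-h)c$. Equality holds if $c$ is the $h$th smallest spacing, or $c=0$ when $h=0$. This proves (3).

The points in a window $(a,a+c]$ are consecutive order statistics. Therefore $\{n_u(a)-j\}_+$ counts those $l$ for which both $u_{[l]}$ and $u_{[l+j]}$ lie in the window. For a given $l$, the set of such $a$ has length $\{c-D_l(u)\}_+$. This proves (4).

Changing one coordinate of $u$ subtracts from $n_u$ the indicator of an interval of length $c$ and adds another such indicator. The first operation lowers the integral in (4) by at most $c$, and the second raises it by at most $c$. Thus $m$ replacements change $\sum_i\rho_c(r_i)$ by at most $mc$, and (5) follows from (3). □

**Proof of Theorem 3.1:** Let $F$ be the error distribution function and $g(a)=F(a+c)-F(a)$. Then $\int g=c$ and $g$ vanishes at $\pm\infty$. For independent Bernoulli variables $B_t$ with means $z_t$, put
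$$\Phi(z_1,\dots,z_T)=\mathsf E\Big(\sum_tB_t-j\Big)_+,\qquad\varphi(z)=\Phi(z,\dots,z).$$
By (4), $\mathsf E\rho_c(\varepsilon+\delta)=(T-j)c-H(\delta,c)$, where
$$H(\delta,c)=\int\Phi\{g(a-\delta_1),\dots,g(a-\delta_T)\}\,da.\tag{7}$$

Among sums of $T$ independent Bernoulli variables with a given mean, the binomial sum maximizes the expectation of every convex function (Hoeffding, 1956). Further, $\varphi''(z)=T(T-1)b(z)>0$ on $(0,1)$. With $\bar z=T^{-1}\sum_tz_t$, we obtain
$$\Phi(z_1,\dots,z_T)\le\varphi(\bar z)\le\frac1T\sum_t\varphi(z_t),\tag{8}$$
and the second inequality is strict unless all $z_t$ are equal.

Insert $z_t=g(a-\delta_t)$ and integrate over $a$. All integrals are finite because $\varphi(z)\le Tz$. By translation invariance, the right-hand side integrates to $H(0,c)$. Hence $H(\delta,c)\le H(0,c)$. Equality requires $g(\cdot-\delta_s)=g(\cdot-\delta_t)$ almost everywhere for all $s,t$. A nonzero integrable function has no nonzero period, so equality forces $\delta$ to be constant.

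The function $\mathsf E\rho_c(\varepsilon+\delta)$ is continuous and is unchanged by common shifts. The claimed infimum is therefore positive over those $\delta$ whose range lies in $[\eta,L]$, for any $L$.

For larger ranges, choose $\gamma>0$ such that $E=\{g>2\gamma\}$ has positive Lebesgue measure, and let $L$ exceed the diameter of $\{g>\gamma\}$. If $|\delta_s-\delta_t|>L$, then $z_s-z_t>\gamma$ for all $a\in E+\delta_s$. By strict convexity and compactness, the difference between the two ends of (8) is bounded below on this set by a positive constant independent of $\delta$. □

**Lemma A.1** *If $F$ has a density $f\in L^2$, then $\Psi(\delta,c)=\mathsf E\rho_c(\varepsilon+\delta)$ is twice continuously differentiable for $c>0$. Its second derivatives are bounded by $C\int f^2$, where $C$ depends only on $T$. Moreover, $\nabla_\delta\Psi(0,c)=0$ and*
$$\nabla^2_\delta\Psi(0,c)=\omega\,(TI_T-\mathbf 1\mathbf 1^\top),\qquad\omega=\int b\{g(a)\}\,g'(a)^2\,da>0.$$

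*Proof:* The polynomial $\Phi$ is affine in each argument, so $\Phi_t=\partial\Phi/\partial z_t$ does not depend on $z_t$. Differentiation of (7) gives
$$\partial_{\delta_t}H=-\int\Phi_t\,\{f(a+c-\delta_t)-f(a-\delta_t)\}\,da,\qquad\partial_cH=\sum_t\int\Phi_t\,f(a+c-\delta_t)\,da.$$
After a shift of $a$, each term has the form $\int f(a)\,\mathcal P(a)\,da$. Here $\mathcal P$ is a polynomial in translates $F(a+w)$, and each $w$ is linear in $(\delta,c)$.

The map $w\mapsto F(\cdot+w)-F$ is continuously differentiable into $L^2$, with derivative $f(\cdot+w)$, and $F$ is uniformly continuous. Each term can thus be differentiated once more. The result is a sum of integrals of $f(a)f(a+w)$ times a bounded polynomial in translates of $F$. These integrals are continuous in $(\delta,c)$ and bounded by $C\int f^2$.

The function $\Psi$ is symmetric in $\delta$ and invariant under common shifts. Hence its gradient in $\delta$ vanishes at zero, and the rows of its Hessian in $\delta$ sum to zero. For $s\ne t$, we have $\partial_s\partial_t\Phi(z,\dots,z)=b(z)$, so the off-diagonal entries equal $-\omega$. Finally, $g$ is absolutely continuous, nonzero, and vanishes at infinity. Therefore $g'\ne0$ on a set of positive measure on which $0<g<1$, and $\omega>0$. □

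**Lemma A.2** *Let $\varepsilon$ have i.i.d. components with a log-concave density $f$, and let $\chi$ be bounded, Lipschitz, and nondecreasing on $[0,\infty)^{T-1}$. Then $s\mapsto\mathsf E\chi\{\Delta(\varepsilon+s\delta)\}$ is nondecreasing on $[0,\infty)$. It is strictly increasing if $f$ is positive and strictly log-concave and neither $\chi$ nor $\delta$ is constant.*

*Proof:* Fix $s>0$. Let $z_1<\dots<z_T$ be the order statistics of $\varepsilon+s\delta$, and let $\pi(l)$ be the index of the $l$th smallest component. The gaps have a joint density, so $\chi$ is almost surely differentiable at them. By dominated convergence,
$$\frac d{ds}\mathsf E\chi\{\Delta(\varepsilon+s\delta)\}=\sum_{l=1}^{T-1}\mathsf E\Big[\partial_l\chi\{\Delta(z)\}\;\mathsf E\{\delta_{\pi(l+1)}-\delta_{\pi(l)}\mid z\}\Big].\tag{9}$$

Given $z$, the probability of $\pi$ is proportional to $\prod_kf(z_k-s\delta_{\pi(k)})$. We use the transposition argument of Hollander et al. (1977), pairing permutations that differ by an exchange of positions $l$ and $l+1$. For $w<w'$, log-concavity gives
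$$f(z_l-sw)f(z_{l+1}-sw')\ge f(z_l-sw')f(z_{l+1}-sw).$$
In each pair, the permutation with the larger shift at position $l+1$ is thus at least as likely as the other. The inner expectation in (9) is nonnegative, and so is $\partial_l\chi$.

Under the additional conditions, the displayed inequality is strict and all permutations have positive probability. The inner expectation is then positive for every $l$ and $z$. Some $\partial_l\chi$ is positive on a set of positive measure, and the gaps have a positive density. Hence (9) is positive. □

**Proof of Theorem 4.1:** Under (i), Lemma A.2 gives (ii) for Lipschitz $\chi$. The indicator of a closed upper set $U$ is the limit of the nondecreasing Lipschitz functions $\{1-k\operatorname{dist}(\cdot,U)\}_+$. Inner regularity extends the inequality to all measurable upper sets, and integration over level sets extends it to all $\chi$.

Assume (ii). Let $Y_t$ be i.i.d. with any distribution and independent of the errors. By conditioning, (ii) also holds with $\delta=(Y_1,\dots,Y_T)$. A difference of two order statistics is a sum of gaps, so it is stochastically larger for $\varepsilon+Y$ than for $\varepsilon$. Letting $T\to\infty$, we find that every interquantile distance of $\varepsilon_1+Y_1$ is at least the corresponding distance of $\varepsilon_1$. This holds first at continuity points of the quantile functions and then everywhere by left continuity. A distribution has this property for every independent $Y_1$ if and only if its density is log-concave (Shaked and Shanthikumar, 2007, Theorem 3.B.7). □

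### B Proofs of breakdown properties

**Lemma B.1** *Let Assumptions D1 and C hold, and let $c,\eta>0$. There is $R$ such that, with probability tending to one, the following holds for all $\beta$ with $|\beta_1-\beta_1^0|\ge R$: at most $\eta N$ units have two residuals $r_{is}(\beta)$, $r_{it}(\beta)$ within distance $c$ of each other.*

*Proof:* Put $v=\beta-\beta^0$. For $s\ne t$ and any $c'>0$, the probability that $|r_{is}(\beta)-r_{it}(\beta)|\le c$ is at most
$$P(|\varepsilon_{is}-\varepsilon_{it}|>c')+\mathsf E\sup_uP\Big(|x_{is1}-x_{it1}-u|\le\frac{c+c'}R\ \Big|\ \text{other regressors}\Big).$$
The first term is small for large $c'$. By Assumption C and dominated convergence, the second then tends to zero as $R\to\infty$. Summing over the pairs and applying the uniform law of large numbers in $v$ completes the proof. □

**Proof of Theorem 3.2:** (a) Take $v,u$ attaining $d$ and put $w_{it}=x_{it}^\top v-u_i$. Split the support of $w$ into two sets $E$ and $E'$ with at most $\lceil d/2\rceil$ elements each. The responses $y+sw1_E$ and $y-sw1_{E'}$ differ by $sw$, so the two estimates differ by $sv$. At least one of them has an unbounded first coordinate as $s\to\infty$. The choice $u_i=x_{i1}^\top v$ shows that $d\le N(T-1)$.

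(b) Let $m\le M-h$ and $k=h-m>M-d_j$. Let $q(v)$ be the sum of the $k$ smallest spacings of the vectors $X_iv$. By the definition of $d_j$, $q(v)>0$ whenever $v_1\ne0$.

The function $q$ is nonnegative, and it is linear on each of finitely many polyhedral cones covering $\mathbb R^p$. Each cone has finitely many generators. Some $\gamma>0$ satisfies $q(v)\ge\gamma|v_1|$ at all the generators, and hence everywhere. By (6),
$$\gamma|\hat\beta_1'|-2k\max_{i,t}|y_{it}|\le Q_k(\hat\beta')\le Q_{h+m}(0).$$
This bounds $\hat\beta'_1$ in terms of the clean sample alone.

(c) Suppose that $v_1\ne0$ and that $p$ gaps of the vectors $X_iv$ vanish. The corresponding $p$ pairs of observations form a graph without cycles. The differences of the first regressor along these pairs thus have a conditional density on $\mathbb R^p$. They also lie in the span of the corresponding differences of the other $p-1$ regressors, which has probability zero. There are finitely many such graphs, so $d_1\ge M-p+1$ almost surely, and (b) gives the bound on $m^*$. Note also that $d\ge d_1$: a vector with $k$ positive gaps has at least $k$ entries different from any given constant.

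Now fix $\kappa<(T-1)/(2T)$ and let $m=\lfloor\kappa n\rfloor$. There is $\eta>0$ such that $h-m\ge2\eta M$ and $h+m\le(1-\eta)M$ for large $N$. By the law of large numbers, there is $c_1>0$ such that $Q_{h+m}(\beta^0)\le c_1M$ with probability tending to one.

Apply Lemma B.1 with $c=c_1/\eta$. If $|\beta_1-\beta_1^0|\ge R$, at most $\eta M$ spacings are less than or equal to $c$, so $Q_{h-m}(\beta)>c_1M$. By (6), no such $\beta$ can be the estimate in a contaminated sample. Together with (a), this proves the claim. □

**Proof of Theorem 4.2(a):** Let $m\le\lfloor(d-1)/2\rfloor=n-h$. At least $h$ observations are clean, so the minimal objective value is at most $\sum_{i,t}\ell(y_{it})$, computed from the clean sample. The solution retains at least $h-m>n-d$ clean observations. Since $\ell$ tends to infinity, their fitted values $\hat\alpha_i+x_{it}^\top\hat\beta^{\,\ell}$ are bounded.

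By the definition of $d$, any $(u,v)$ whose fitted values vanish on such a set has $v_1=0$. Thus $\hat\beta_1^{\,\ell}$ is a linear function of the bounded fitted values. There are finitely many such sets, so $m^*\ge\lceil d/2\rceil$. Theorem 3.2(a) gives equality. □

**Proof of Theorem 4.3:** Fix $\kappa<(T-1)/(2T)$ and $\eta>0$. Choose $c$ such that, with probability tending to one, the range of $\varepsilon_i$ exceeds $c$ in at most $\eta N$ units. Take $R$ from Lemma B.1 for the distance $2c$.

Let $k_i$ observations of unit $i$ be replaced, with $\sum_ik_i\le\kappa n$. Consider any $\beta$ with $|\beta_1-\beta_1^0|\ge R$, and put $\beta^*=2\beta-\beta^0$. Apart from the exceptional units, two bounds hold.

- At $\beta^0$, at least $\binom{T-k_i}2$ pairs of residuals are within $c$ of each other.
- At $\beta^*$, the clean residuals are more than $2c$ apart. Each outlier is then within $c$ of at most one of them, so there are at most $\binom{k_i}2+k_i$ close pairs.

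The difference of the two bounds is linear in $k_i$:
$$\binom{T-k_i}2-\binom{k_i}2-k_i=\frac T2(T-1-2k_i).$$
Taking $v=\beta^0-\beta$ in the definition of $A_N$, we obtain in the contaminated sample
$$A_N(\beta)\ge\frac T2(T-1-2\kappa T)-\eta T(T-1).$$
For small $\eta$, this is a positive constant. Hence, for large $N$, an accepted $\tilde\beta$ has $|\tilde\beta_1-\beta_1^0|<R$. If $\tilde\beta$ is rejected, Theorem 3.2(c) applies.

For the second claim, let $\Pi=\mathsf E\Pi_N$. Symmetry gives $\Pi(\beta^0+v,c)=\Pi(\beta^0-v,c)$. The bounded densities and $\mathsf E\|\tilde X_i\|<\infty$ make $\Pi$ Lipschitz in $\beta$, uniformly in $c$. Therefore
$$A_N(\tilde\beta)\le2\sup|\Pi_N-\Pi|+C\|\tilde\beta-\beta^0\|=O_p(N^{-1/2}).\qquad\square$$

**Proof of Proposition 4.4:** Fix $v\in\mathbb R^p$ and $\kappa>0$. Let $U_i$ be i.i.d. uniform on $[0,L)$ and independent of the data. Define
$$\varepsilon_{it}'=\varepsilon_{it}+\{(U_i-x_{it}^\top v)\bmod L\},\qquad y_{it}'=\alpha_i+x_{it}^\top(\beta^0+v)+\varepsilon_{it}'.$$
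Given $(X_i,\varepsilon_i)$, each added term is uniform on $[0,L)$. The new errors thus have equal conditional distributions given $X_i$, and the estimate computed from $y'$ converges to $\beta^0+v$. By invariance, so does the estimate computed from $y'_{it}-U_i$.

However, $y'_{it}-U_i=y_{it}$ unless $U_i-x_{it}^\top v\notin[0,L)$. For large $L$, this exception has probability less than $\kappa/2$. With probability tending to one, fewer than $\kappa n$ observations have therefore been changed. Since $v$ and $\kappa$ are arbitrary, the claim follows. □

### C Proofs of consistency and asymptotic normality

**Proof of Theorem 3.3:** Put $S(\beta)=\mathsf E\rho_{c_0}(r_i(\beta))$. We first show that, for each $\eta>0$,
$$\inf_{\|\beta-\beta^0\|\ge\eta}S(\beta)>S(\beta^0).\tag{10}$$
Take a sequence $v_k$ with $\|v_k\|\ge\eta$, and pass to a subsequence along which $v_k/\|v_k\|\to v$. On the event $\tilde X_iv\ne0$, which has positive probability, the range of $X_iv_k$ has a positive lower limit. Apply Theorem 3.1 conditionally on $(X_i,F_i)$. The conditional mean of $\rho_{c_0}(\varepsilon_i-X_iv_k)-\rho_{c_0}(\varepsilon_i)$ is always nonnegative, and it has a positive lower limit on that event. Fatou's lemma gives (10).

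Next, let $k/M\to\lambda$. Almost surely, $\lambda M+o(N)$ spacings of the errors are at most $c_0$. Their sum differs from $Q_k(\beta^0)$ by $o(N)$ terms, which are eventually bounded by any $c$ with $G(c)>\lambda$. Hence
$$Q_k(\beta^0)/N\to S(\beta^0)-(T-j)(1-\lambda)c_0.$$
On the other hand, (3) and the uniform law of large numbers give, uniformly in $\beta$,
$$Q_k(\beta)/N\ge S(\beta)-(T-j)(1-\lambda)c_0-o(1).$$
Using these relations in (6), with $k=h+m_N$ and $k=h-m_N$ respectively, we obtain $S(\hat\beta')\le S(\beta^0)+o(1)$. The claim follows from (10). □

**Proof of Theorem 3.4:** Let $\theta=(\beta,c)$, $\theta^0=(\beta^0,c_0)$, and
$$S_N(\theta)=\sum_i\rho_c(r_i(\beta))-(M-h)c.$$
The summands are Lipschitz in $\theta$ with the square-integrable constant $C(1+\|\tilde X_i\|)$, and they are almost surely differentiable at $\theta^0$. Under these two conditions, their centered sum can be linearized with an error $o_p(1)$, uniformly over $\|\theta-\theta^0\|\le CN^{-1/2}$ (van der Vaart, 1998, Lemma 19.31).

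By Lemma A.1 and Assumption D3, the mean of a summand is twice continuously differentiable. Its gradient in $\beta$ vanishes at $\beta^0$ for every $c$, so the mixed second derivative is zero there. Its Hessian in $\beta$ at $\theta^0$ is $J$, which is positive definite by Assumption I and $\omega_i>0$. Its derivative in $c$ at $\beta^0$ is $(T-j)\{1-G(c)\}$.

Put $\gamma=(T-j)G'(c_0)$ and $W_N=N^{-1/2}\sum_i\tilde X_i^\top\psi(\varepsilon_i)$. Uniformly for bounded $(u,e)$,
$$S_N\{\theta^0+N^{-1/2}(u,e)\}-S_N(\theta^0)=-u^\top W_N+\tfrac12u^\top Ju+eU_N-\tfrac12\gamma e^2+o_p(1),$$
where $U_N=O_p(1)$ because $h-\lambda M=O(\sqrt N)$. Since $S_N$ is concave in $c$ and $\gamma>0$, the maximum in (3) is attained at $e=O_p(1)$, uniformly for bounded $u$. Therefore
$$Q_h(\beta^0+N^{-1/2}u)=S_N(\theta^0)+\frac{U_N^2}{2\gamma}-u^\top W_N+\tfrac12u^\top Ju+o_p(1).\tag{11}$$

In particular,
$$S_N(\hat\beta,c_0)\le Q_h(\hat\beta)\le Q_h(\beta^0)=S_N(\beta^0,c_0)+O_p(1).$$
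A consistent estimator satisfying this inequality is $\sqrt N$-consistent when the summands have a square-integrable Lipschitz constant and their mean has a nonsingular Hessian at its minimum (van der Vaart, 1998, Corollary 5.53). Theorem 3.3 supplies consistency. Expansion (11) then gives $\sqrt N(\hat\beta-\beta^0)=J^{-1}W_N+o_p(1)$.

Given $(X_i,F_i)$, the bounded vector $\psi(\varepsilon_i)$ is exchangeable and its components sum to zero. It thus has mean zero and covariance matrix
$$\frac{\mathsf E\{\|\psi(\varepsilon_i)\|^2\mid X_i,F_i\}}{T-1}\Big(I_T-\frac1T\mathbf 1\mathbf 1^\top\Big).$$
The central limit theorem gives $W_N\xrightarrow{d}\mathcal N(0,V)$. □

**Proof of Theorem 4.2(b):** For $0\le k\le T$, put $V_k(u)=\min_{|E|=k}\min_\alpha\sum_{t\in E}\ell(u_t-\alpha)$. After minimization over the fixed effects, the objective function is
$$Q^\ell(\beta)=\min_{k_1+\dots+k_N=h}\sum_iV_{k_i}(r_i(\beta)).$$
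Define
$$\rho_c^\ell(u)=\min_k\{V_k(u)+(T-k)c\}=\min_\alpha\sum_t\min\{\ell(u_t-\alpha),c\}.$$
Then, for every $c>0$,
$$Q^\ell(\beta)\ge\sum_i\rho_c^\ell(r_i(\beta))-(n-h)c.\tag{12}$$

*Identification.* The function $\rho_c^\ell$ is a bounded, nonconstant Lipschitz function of the gaps. It is also nondecreasing in them. Indeed, if $\Delta(u')\le\Delta(u)$, there is a nondecreasing 1-Lipschitz map $\tau$ with $\tau(u_{[l]})=u'_{[l]}$, and then $\ell\{u'_{[l]}-\tau(\alpha)\}\le\ell(u_{[l]}-\alpha)$ for all $l$ and $\alpha$.

By Lemma A.2 and Assumption I, the continuous function $S_c^\ell(\beta)=\mathsf E\rho_c^\ell(r_i(\beta))$ is strictly increasing along every ray from $\beta^0$. It therefore satisfies (10). Moreover, $\rho_c^\ell$ is unchanged if the gaps are truncated at the length of the interval $\{\ell<c\}$. The uniform law of large numbers thus applies to it on all of $\mathbb R^p$.

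*Choice of $c$.* The function $L(c)=S_c^\ell(\beta^0)-T(1-\lambda)c$ is concave. Almost surely $V_1(\varepsilon_i)=0<V_2(\varepsilon_i)$, so its right derivative at zero is $T\lambda-1>0$. Its slope tends to $-T(1-\lambda)<0$ at infinity. Hence it has a maximizer $c_1\in(0,\infty)$.

Let $k_i^-$ and $k_i^+$ be the smallest and largest minimizers of $V_k(\varepsilon_i)+(T-k)c_1$. The one-sided derivatives of $L$ at $c_1$ show that $\mathsf Ek_i^-\le T\lambda\le\mathsf Ek_i^+$. Choose $k_i\in\{k_i^-,k_i^+\}$ by independent coin tosses so that $\mathsf Ek_i=T\lambda$. Then, almost surely,
$$\sum_ik_i=h+o(N),\qquad\frac1N\sum_iV_{k_i}(\varepsilon_i)\to L(c_1).$$
A surplus in $\sum_ik_i$ can be removed at no cost. A deficit can be filled at a cost $o(N)$, because for some $C$ a positive fraction of units have $k_i<T$ and $V_T(\varepsilon_i)\le C$. Thus $Q^\ell(\beta^0)/N\le L(c_1)+o(1)$.

Combining this bound with (12) and $Q^\ell(\hat\beta^{\,\ell})\le Q^\ell(\beta^0)$ gives $S_{c_1}^\ell(\hat\beta^{\,\ell})\le S_{c_1}^\ell(\beta^0)+o(1)$. Consistency follows. □

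**Proof of Theorem 4.2(c):** Let $T=2$, $p=1$, $x_{i1}=0$, $x_{i2}=1$, and $\lambda=3/4$. Up to a factor 1/2, the objective function is the sum of the $h-N\sim N/2$ smallest values of $(y_{i2}-y_{i1}-\beta)^2$.

First let the errors be uniform on $\{-1,0,1\}$. Their difference equals 0 with probability 1/3 and each of $\pm1$ with probability 2/9. Divided by $N$, the trimmed sum converges to $1/6$ at $\beta^0$, and at $\beta^0+1/3$ it converges to
$$\frac13\cdot\frac19+\frac16\cdot\frac49=\frac19<\frac16.$$
The strict inequality persists if independent normal noise with a small variance is added to the errors. The convergence is locally uniform in $\beta$ and the limit is continuous. The minimizers therefore eventually stay outside a neighborhood of $\beta^0$. □
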